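# DIMENSION, NOT JUST ISOTROPY: WHEN A DIRECTIONAL SPECTRAL LAYER IS EXACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A directional spectral layer expands a Fourier symbol in spherical harmonics of the wavevector direction. For the Green's operator of an isotropic solid the expansion stops at degree four. We ask for which other media it stops, and find that the answer depends on the arithmetic of the dimension. First, in dimensions $d=3,5,9,17,\dots$ we classify all strongly elliptic second-order systems with at most $d$ unknowns whose Green's operator has finite degree. Besides the Laplace and Lamé systems there is exactly one family, and it has degree six. In three dimensions its energy is $|\operatorname{curl}u|^2+(c\operatorname{div}u+\omega\cdot\operatorname{curl}u)^2$. Second, we prove that a solid of degree four has wave speeds that do not depend on direction, and that an anisotropic stable solid of this degree exists if and only if $d$ is even and at least four. Stable solids of degree six exist in every even dimension from six on, and no bound on the degree holds across dimensions. Third, we quantify the failure of exactness for three-dimensional crystals. At distance $\alpha$ from isotropy, two more degrees asymptotically multiply the error by a factor between constant multiples of $\alpha$ and $\sqrt\alpha$, and both exponents occur.

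## 1 INTRODUCTION

FFT-based homogenization (Moulinec & Suquet, 1998) repeatedly applies the Eshelby–Green operator of a reference medium, whose symbol depends only on the direction $n=k/|k|$. Anonymous (2026) proposes to learn such operators with a layer whose symbol is a sum of even spherical harmonics of degree at most $L$. That paper shows that $L=4$ is exact for isotropic media and that no $L$ is exact for a cubic crystal. Its Proposition 12 adds a criterion: degree four is said to suffice whenever the acoustic tensor $Z(n)$ satisfies

$$\det Z(n)\ \text{ is constant on }\ \mathbb S^{d-1}. \tag{1}$$

This leaves open which media satisfy (1), and whether their degree is really four. Physically, (1) says that the product of the wave speeds is the same in every direction. For positive-definite elasticity in three dimensions, a recent theorem on the acoustic determinant (arXiv:2612.32318) leaves only the isotropic solids. We study what happens without those hypotheses, and what survives when (1) holds only approximately.

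The contributions are these.

- We exhibit a family of systems of degree six. In dimensions $d=2^h+1$ we prove that this family, which contains the Laplace and Lamé systems as special cases, is the only one. Neither stability nor the symmetries of elasticity are assumed (§3).
- We prove that a solid of degree four has constant wave speeds, and we determine all dimensions in which an anisotropic stable one exists (§4).
- We construct stable solids of arbitrarily large finite degree, so the criterion above is false in general (§4).
- We bound the convergence rate for a three-dimensional crystal from both sides by its anisotropy, with sharp exponents (§5).

## 2 GREEN'S OPERATORS OF FINITE DEGREE

Let $d\ge2$ and $Q(k)=|k|^2$. Dot products and squares $|\cdot|^2$ are extended bilinearly to complex vectors. A *null vector* is a nonzero $k\in\mathbb C^d$ with $Q(k)=0$.

**Systems.** A *system* with $m$ unknowns is a real symmetric $m\times m$ matrix $Z(k)$ of quadratic forms that is positive definite for real $k\neq0$. We identify it with its energy on plane waves, $f(a,k)=a\cdot Z(k)a$. Two systems are *equivalent* if they differ by an invertible linear change of the unknown $a$. The Green's operator has symbol

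$$\Gamma(k)=A(k)Z(k)^{-1}A(k)^T,\qquad A(k)a=a\otimes k .$$

The *degree* of the system is the highest degree in the spherical-harmonic expansion of $\Gamma$ on $\mathbb S^{d-1}$. It is the least $L$ at which a directional layer is exact.

**Solids.** A *solid* is a system with $m=d$ and $f(a,k)=C(\varepsilon,\varepsilon)$, where $\varepsilon=\operatorname{sym}(a\otimes k)$ and $C$ is an elasticity tensor. For solids we take $A(k)a=\operatorname{sym}(a\otimes k)$, which gives the Eshelby–Green operator. The map $C\mapsto f$ is a linear bijection from elasticity tensors onto the biquadratic forms satisfying

$$f(a,k)=f(k,a),\qquad\text{for which}\qquad \nabla_kf(a,k)=2Z(a)k. \tag{2}$$

A solid is *stable* if $C$ is positive definite on symmetric matrices.

**Lemma 1 (Degree is a pole order).** *With either choice of $A$, the degree is at most $2j$ if and only if $Q^jZ^{-1}$ is polynomial. The degree is finite if and only if (1) holds, and it is then at most $2m$.*

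The degree is therefore decided on the complex null cone. Proofs are collected in Appendix A.

## 3 WHAT A FINITE EXPANSION CAN REPRESENT

For $c>0$ and a real skew matrix $\Omega$, define the *div–curl system*

$$f_{c,\Omega}(a,k)=|a|^2|k|^2-(a\cdot k)^2+\big(c\,a\cdot k+a\cdot\Omega k\big)^2. \tag{3}$$

For $\Omega=0$ this is the Lamé system, which is the Laplacian when $c=1$. For $d=3$ it is the energy displayed in the abstract.

**Proposition 2 (Div–curl systems).** *For $|n|=1$ and $w=\Omega n$, the system (3) has $\det Z(n)=c^2$ and*

$$Z(n)^{-1}=I-nn^T-\frac{nw^T+wn^T}{c}+\frac{1+|w|^2}{c^2}\,nn^T .$$

*If $d$ is odd, its degree is six when $\Omega\ne0$. When $\Omega=0$, the degree is four for $c\neq1$ and two for $c=1$.*

**Theorem 3 (Classification).** *Let $d=2^h+1$ with $h\ge1$, and let $Z$ be a system of finite degree with $m\le d$ unknowns. If $m<d$, it is equivalent to the Laplacian $Q\,I$. If $m=d$, it is equivalent to a div–curl system.*

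The proof treats $Z$ as a quadratic form over the field of rational functions of $k$. Positivity on the real sphere determines its residues along the null cone. Pfister's theorem on sums of $2^h$ squares then forces $Z$ to have rank at most two on that cone, and the rest is factorization.

**Corollary 4 (Solids).** *Let $d=2^h+1\ge3$. The solids of finite degree are exactly*

$$f=\mu\Big[|a|^2|k|^2-(a\cdot gk)^2+\big(a\cdot g(cI+\Omega)k\big)^2\Big], \tag{4}$$

*where $\mu,c>0$, the matrix $g$ is symmetric and orthogonal, and $\Omega$ is skew with $g\Omega=-\Omega g$. The stable ones are isotropic.*

For example, $g=\operatorname{diag}(1,1,-1)$ and $\Omega=e_1e_3^T-e_3e_1^T$ give a strongly elliptic three-dimensional solid that satisfies (1) and needs $L=6$.

## 4 THE DIMENSION DECIDES

At degree four the symmetry (2) gives a conclusion with no restriction on the form of $d$.

**Theorem 5 (Degree four forces constant speeds).** *Let $d\ge3$. For a solid of degree at most four, the eigenvalues of $Z(n)$ do not depend on $n\in\mathbb S^{d-1}$, and its eigenprojections are quadratic in $n$.*

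**Corollary 6 (Parity).** *An anisotropic stable solid of degree at most four exists in dimension $d\geq 2$ if and only if $d$ is even and $d\ge4$.*

In even dimensions the expansion can also stop later.

**Theorem 7 (Every degree occurs).** *Stable solids of degree six exist in every even dimension $d\ge6$. For every $r\ge3$, stable solids of degree exactly $2r$ exist in some dimension. In both cases they can be taken arbitrarily close to an isotropic stable solid.*

**Remark 8 (The constant-determinant criterion).** Proposition 12 of Anonymous (2026) is correct for stable solids in dimensions two and three, because there its hypothesis forces isotropy. It fails in every even dimension $d\ge6$. It also fails in dimension three if stability is weakened to strong ellipticity. The gap in its proof is the step asserting that the adjugate formula reduces to degree four modulo $|n|^2=1$.

## 5 HOW FAST THE EXPANSION CONVERGES OTHERWISE

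Let $E_L$ be the least operator-norm error with which a directional layer of degree $L$ approximates $\Gamma$. On a great circle $n\cos\theta+n'\sin\theta$, the determinant of $Z$ is a Laurent polynomial $p(z)$ in $z=e^{2i\theta}$. Let $\sigma$ be the supremum, over all great circles, of the moduli of the zeros of $p$ in $0<|z|<1$. Set $\sigma=0$ if there are none.

**Proposition 9 (The rate).** *For every system, $\limsup_{L\to\infty}E_L^{2/L}=\sigma<1$.*

Exact rigidity does not by itself exclude crystals that converge far faster than their anisotropy suggests. The next result does.

**Theorem 10 (Quantitative rigidity).** *Let $\alpha(C)$ be the distance from $C$ to the isotropic tensors. On each compact set of stable three-dimensional solids there are constants $c_1,c_2>0$ such that*

$$c_1\,\alpha\ \le\ \sigma\ \le\ c_2\sqrt\alpha .$$

*Both exponents are attained as $\alpha\to0$, the second by cubic crystals.*

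Proposition 9 can be compared with published numbers. The planar cubic example of Anonymous (2026) has $\det Z=0.729+0.231\cos4\theta$, so $\sigma\approx0.403$. The squared error should therefore fall by $\sigma^4\approx0.026$ every four degrees. The tail energies reported there at $L=6$ and $L=10$ have ratio $0.027$.

## 6 RELATED WORK

**Acoustic determinants.** The closest work is arXiv:2612.32318. Its Theorem 3.1 characterizes, by the acoustic determinant, the positive-definite three-dimensional tensors that are linear congruences of isotropic ones. The stable case of Corollary 4 for $d=3$ should be credited to it. Theorem 3 removes both stability and the symmetry (2), finds the additional solutions that then appear, and holds in infinitely many dimensions. Theorem 10 makes the three-dimensional rigidity quantitative. Ting (1994) constructs anisotropic materials with the isotropic Stroh eigenvalues in one plane, which amounts to imposing (1) on one great circle.

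**Harmonic expansions.** Kuznetsov (2005) builds anisotropic fundamental solutions from spherical-harmonic expansions of the symbol and studies their convergence. Anonymous (2026) proves exponential convergence in $L$ without identifying the rate. Proposition 9 is the classical Bernstein argument applied to great circles.

**Osserman tensors.** Curvature tensors whose Jacobi operator has constant spectrum have constant curvature in odd dimensions (Chi, 1988). Clifford modules give examples in even dimensions (Gilkey et al., 1995), and in most dimensions there are no others (Nikolayevsky, 2005). Our degree-four example comes from that construction, and our proof of Corollary 6 adapts the duality principle of Rakić (1999). Constant spectrum is the hypothesis in that literature, whereas in Theorem 5 it is the conclusion.

**Quadratic forms.** The use of sums of squares in function fields to rule out polynomial maps on spheres goes back to Wood (1968). Our argument also needs the Witt group of the real quadric, computed by Xie (2019).

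## 7 LIMITATIONS AND CONCLUSION

The classification is complete only for $d=2^h+1$ and $m\le d$. In other odd dimensions, starting with seven, we exclude anisotropic stable solids of degree four but not of higher finite degree. In even dimensions $d\geq4$ we give examples and no classification. The constants in Theorem 10 are not explicit. All statements concern representation by linear layers, and none concerns training.

In three dimensions the answer is complete. A system with three unknowns has degree two, four, six or infinity, and the finite cases are listed by (3). For every anisotropic stable crystal the expansion is infinite, at a rate controlled from both sides by its anisotropy.

## A PROOFS AND SUPPORTING RESULTS

### A.1 PROOFS OF THE RESULTS IN §§2–5

**Proof of Lemma 1.** An even function on the sphere has degree at most $2j$ exactly when it is the restriction of a form of degree $2j$. For $\Gamma$ this means that $Q^j\Gamma$ is polynomial, which holds if $Q^jZ^{-1}$ is.

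Conversely, $A(k)$ is injective for every complex $k\ne0$, so it has local holomorphic left inverses. If $Q^j\Gamma$ is polynomial, the rational matrix $Q^jZ^{-1}$ is thus regular on $\mathbb C^d\setminus\{0\}$, and hence polynomial. Then $\det Z$ divides a power of $Q$. Since $Q$ is irreducible over $\mathbb R$, this gives (1). Finally, (1) makes $Q^mZ^{-1}$ polynomial by Cramer's rule. ∎

**Proof of Proposition 2.** In the splitting $\mathbb Rn\oplus n^\perp$,

$$Z(n)=\begin{pmatrix}c^2&cw^T\\ cw&I+ww^T\end{pmatrix},\qquad Z(n)^{-1}=\begin{pmatrix}(1+|w|^2)/c^2&-w^T/c\\-w/c&I\end{pmatrix}.$$

The only term of $Z(k)^{-1}$ with denominator $Q^3$ is $|\Omega k|^2kk^T/(c^2Q^3)$. For odd $d$ the matrix $\Omega$ is singular, so $Q$ divides $|\Omega k|^2$ only if $\Omega=0$. In that case $Z^{-1}=I/Q+(c^{-2}-1)kk^T/Q^2$. Apply Lemma 1. ∎

**Proof of Theorem 3.** Let $R=\mathbb R[k]/(Q)$, and let $F$ be its fraction field. The ring $R$ is factorial. For $d\ge5$ this is the Klein–Nagata theorem. For $d=3$ it holds because the Picard group of a conic without real points is generated by the hyperplane class.

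*Step 1: the rank on the null cone.* Diagonalize $Z$ over the discrete valuation ring $\mathbb R[k]_{(Q)}$:

$$Z\cong\langle u_1Q^{e_1},\dots,u_mQ^{e_m}\rangle,\qquad u_i\text{ units},\quad e_i\ge0,\quad \textstyle\sum_i e_i=m. \tag{5}$$

The last identity comes from (1). By Proposition 11 below, the form $\langle \bar u_i: e_i\text{ even}\rangle$ over $F$ is hyperbolic, and $\langle \bar u_i:e_i\text{ odd}\rangle$ is Witt equivalent to $m\langle1\rangle$. By fact (e) of §A.2, the form $2^h\langle1\rangle$ is anisotropic over $F$ and $2^{h+1}\langle1\rangle$ is hyperbolic.

If $m\le2^h$, then $m\langle1\rangle$ is anisotropic. All $m$ exponents are therefore odd, and so equal to one. Hence $Q$ divides $Z$, and $Z$ is equivalent to $QI$.

Now let $m=d$. The anisotropic part of $m\langle1\rangle$ is $(2^h-1)\langle-1\rangle$, of dimension $m-2$. So at most two exponents are even. Modulo $Q$, the form $Z$ is therefore zero, of rank one, or a hyperbolic plane plus a zero form. In each case $f$ is a product of two linear forms in $a$ over $F$, and by Gauss's lemma also over $R$. Factors of a nonzero homogeneous element of a graded domain are homogeneous. Thus

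$$f(a,k)=Q(k)f_0(a)+2\,\big(a\cdot x(k)\big)\big(a\cdot y(k)\big),$$

where $f_0$ is a quadratic form and $x,y$ are real vectors of forms of degrees $(0,2)$ or $(1,1)$. If $x$ or $y$ is zero, the system is equivalent to $f_{1,0}$. Assume that neither is.

*Step 2: degrees $(0,2)$.* On the fixed hyperplane $a\cdot x=0$ we have $f=Qf_0$. After a change of unknown,

$$Z=\begin{pmatrix}QI_{d-1}&b\\ b^T&q\end{pmatrix},\qquad \det Z=Q^{d-2}\big(Qq-|b|^2\big).$$

By (1), $Qq-|b|^2$ is a constant multiple of $Q^2$, so $|b|^2=0$ in $F$. This is a sum of $2^h$ squares, so $Q$ divides $b$. Then $Q$ also divides $q$, and the system is again equivalent to $f_{1,0}$.

*Step 3: degrees $(1,1)$.* For each real $a\ne0$ there is a real $k\neq0$ with $a\cdot x(k)=0$. Hence $f_0$ is positive definite, and we may take $f_0=|a|^2$. Put $P=Q+x\cdot y$. For real $k$, the eigenvalues of $Z$ are $P\pm|x||y|$ and $d-2$ copies of $Q$. So $P$ is positive definite, and (1) gives

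$$(P-cQ)(P+cQ)=|x|^2|y|^2\qquad\text{for some }c>0 .$$

The definite form $P+cQ$ is irreducible over $\mathbb R$, so it divides one of the two factors on the right, say $|y|^2$. Rescaling $(x,y)$ to $(tx,y/t)$, we obtain $|y|^2=P+cQ$ and $|x|^2=P-cQ$. Therefore

$$|y-x|^2=2Q,\qquad (y-x)\cdot(y+x)=2cQ .$$

By the first identity, an orthogonal change of unknown makes $y-x=\sqrt2\,k$. The second then gives $y+x=\sqrt2\,(cI+\Omega)k$ with $\Omega$ skew. Substituting into $f$ yields (3). ∎

**Proof of Corollary 4.** We use only that $d$ is odd and that $f(a,k)=f_{c,\Omega}(g^{-1}a,k)$ for some invertible $g$.

By Lagrange's identity, $f_{c,\Omega}$ is a sum of squares of bilinear forms, all of which vanish when $a=k$ is null. So $\nabla_kf(gk,k)=0$ for null $k$. By (2), $Z(gk)k=0$, and (1) gives $Q(gk)=0$. Thus $g$ is a multiple of an orthogonal matrix. Absorbing the multiple into $\mu$ gives the expression (4) with $g$ orthogonal.

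Put $S=cI+\Omega$. If $S=I$, we may take $g=I$. Otherwise, by (2), the product

$$\big(a\cdot g(S-I)k\big)\big(a\cdot g(S+I)k\big)$$

is symmetric in $a$ and $k$. Both factors have rank at least two, so they are irreducible. By unique factorization, transposition preserves the span of the matrices $g(S\pm I)$. Hence $g^T=g(sI+t\Omega)$ for some real $s,t$, and orthogonality gives $s^2I-t^2\Omega^2=I$. Since $\Omega$ is singular, $s^2=1$ and $t\Omega=0$.

So $g^T=\pm g$, and (2) then gives $(gS)^T=\pm gS$. Invertible matrices of odd order cannot be skew, so $g$ and $gS$ are symmetric. This says that $g\Omega=-\Omega g$. Conversely, these conditions make (4) satisfy (2), and its degree is finite by Proposition 2.

If $g=\pm I$, then $\Omega=0$ and the solid is isotropic. Otherwise choose real unit vectors with $gx=x$ and $gy=-y$. The vector $k=x+iy$ is null and $gk=\bar k$. Thus $0=f(\bar k,k)=C(\varepsilon,\varepsilon)$ for the nonzero real strain $\varepsilon=xx^T+yy^T$, and the solid is not stable. ∎

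**Proof of Theorem 5.** By Lemma 1, $Y=Q^2Z^{-1}$ is a symmetric matrix of quadratic forms. Fix a null vector $k$ at which $Z$ has its maximal rank on the cone. Such vectors are dense in the cone, which is irreducible. We first show that

$$\ker Z(k)\subset\ker Y(k). \tag{6}$$

Let $v\in\ker Z(k)$. Extend $v$ to a local section of $\ker Z$ along the cone and differentiate $Zv=0$. This gives $v\cdot(\partial_\xi Z)v=0$ for every tangent vector $\xi\in k^\perp$. By (2), $Z(v)k=\beta k$ for some scalar $\beta$.

Let $u$ be in the range of $Y(k)$, so that $u\in\ker Z(k)$. Differentiating $ZY=Q^2I$ at $k$ gives $(\partial_\xi Z)Y=-Z\,\partial_\xi Y$ for every $\xi\in\mathbb C^d$. Hence $v\cdot(\partial_\xi Z)u=u\cdot(\partial_\xi Z)u=0$ for every $\xi$. By (2),

$$Z(u)k=0,\qquad Z(v+tu)k=\beta k\quad\text{for all }t\in\mathbb C .$$

Multiplying the first equation by $Y(u)$ gives $Q(u)=0$. As $u$ was arbitrary in the range, $Y(k)^2=0$. By density, $Y^2$ vanishes on the whole cone.

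Multiply the second equation by $Y(v+tu)$ and compare coefficients of $t^2$:

$$4(u\cdot v)^2\,k=\beta\,Y(u)k .$$

The matrix $Y(u)$ is nilpotent because $Q(u)=0$. Therefore $u\cdot v=0$ for every $u$ in the range of $Y(k)$, which proves (6).

Now put $X_j=Q^{1-j}Y^j$, so that $ZX_j=QX_{j-1}$. Both $X_0$ and $X_1$ are polynomial. Suppose that $X_{j-1}$ and $X_j$ are. On the cone the columns of $X_j$ lie in $\ker Z$, so by (6) the product $YX_j$ vanishes there. Thus $X_{j+1}=YX_j/Q$ is polynomial as well.

It follows that every power $Y(n)^j$ is quadratic on the sphere. These powers span a finite-dimensional space, so $Y(n)$ satisfies a nonzero polynomial equation with constant coefficients. Its eigenvalues are then constant by continuity. Its eigenprojections are fixed polynomials in $Y(n)$, and hence quadratic. Both conclusions pass to $Z(n)=Y(n)^{-1}$. ∎

**Proof of Corollary 6.** *Even $d\ge4$.* Let $J$ be an orthogonal complex structure, and take

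$$f=|a|^2|k|^2+(a\cdot k)^2+t\,(a\cdot Jk)^2 .$$

At $t=0$ this is $2|\varepsilon|^2$, so it is stable for small $t$. On the sphere, $Z^{-1}=I-\tfrac12nn^T-\tfrac{t}{1+t}(Jn)(Jn)^T$, so the degree is at most four. For $t\neq0$ there are two distinct eigenvalues on $n^\perp$, so the solid is anisotropic.

*$d=2$.* We use the classical compliance form of the determinant. Let $\tau\perp n$ be a unit vector. The range of $A(n)$ is the orthogonal complement of $\tau\tau^T$. By Cramer's rule, $\det Z(n)$ is a fixed positive multiple of $C^{-1}(\tau\tau^T,\tau\tau^T)$. A quadratic form that vanishes on all $\tau\tau^T$ is a multiple of the determinant. So (1) makes $C^{-1}$ a combination of $(\operatorname{tr})^2$ and $\det$, which is isotropic.

*Odd $d$.* Let $\lambda$ be one of the constant eigenvalues given by Theorem 5, of multiplicity $r<d$. Let $E$ be its eigenbundle over $\mathbb{RP}^{d-1}$. The function $f-\lambda|a|^2|k|^2$ and its $a$-gradient vanish along every local section of $E$, so its $k$-gradient does too. By (2), the submanifold

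$$M=\{([a],[n]):a\in E_n\}\subset\mathbb{RP}^{d-1}\times\mathbb{RP}^{d-1}$$

is invariant under exchange of the factors.

Let $x,y$ generate the mod 2 cohomology of the two factors. Projecting $a$ to $E^\perp_n$ exhibits $M$ as the transverse zero set of a section of $\operatorname{Hom}(\mathbb Ra,E_n^\perp)$. Its dual class is therefore $\sum_jw_j(E^\perp)\,x^{d-r-j}$. This contains $x^{d-r}$, so by symmetry it contains $y^{d-r}$. That is, $w_{d-r}(E^\perp)\ne0$.

View $w(E)$ and $w(E^\perp)$ as polynomials in $\mathbb F_2[y]$. Their product is nonconstant, has degree at most $d$, and equals $1$ modulo $y^d$. Hence

$$w(E)\,w(E^\perp)=1+y^d ,$$

and both top classes are nonzero. Let $E'$ be the smaller of the two bundles, of rank $s<d/2$. Wu's formula $\mathrm{Sq}^iw_s=w_iw_s$ gives $w(E')\,y^s=y^s(1+y)^s$, so $w(E')=(1+y)^s$. For odd $d$ the polynomial $1+y^d$ is squarefree, so $s=1$. Every multiplicity is thus $1$, $d-1$ or $d$.

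By Gauss's lemma, the quadratic projection belonging to a simple eigenvalue is $q(k)v(k)v(k)^T$, with $\deg q+2\deg v=2$. The vector $v$ is not constant, since $w_1(E)\ne0$. So the projection is $(gk)(gk)^T$, and its trace shows that $g$ is orthogonal. Two simple eigenvalues would make $g_1^Tg_2$ both skew and orthogonal, which is impossible for odd $d$.

Therefore $f=\mu|a|^2|k|^2+\mu'(a\cdot gk)^2$, which is equivalent to some $f_{c,0}$. The proof of Corollary 4 shows that such a solid, if stable, is isotropic. ∎

**Proof of Theorem 7.** Let $r_+=\lceil r/2\rceil$ and $r_-=\lfloor r/2\rfloor$. Take $\mathbb R^d=V_+\oplus V_-$, where $V_\pm\neq0$ carries $r_\pm$ anticommuting orthogonal complex structures. Clifford modules provide these for every $r$. For $r=3$, take $V_+=\mathbb R^4$ and any $V_-$ of positive even dimension.

Extend the structures by zero to skew matrices $J_1,\dots,J_r$, and let $M(k)$ have rows $(J_ik)^T$. Then $M(k)k=0$ and

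$$MM^T=\tfrac12(QI+s\Sigma),\qquad s=|k_+|^2-|k_-|^2,\quad \Sigma=\operatorname{diag}(I_{r_+},-I_{r_-}).$$

The form $\Sigma$ is congruent to the antidiagonal matrix of ones, for which a nilpotent Jordan block is self-adjoint. So there is a real matrix $T$ with $\Sigma T$ symmetric, $T^r=0$ and $T^{r-1}\ne0$. Scale $T$ to be small, and define the symmetric matrices $N=T\Sigma$ and $H=2(I-N)^{-1}N$. Put

$$Z=QI+kk^T+M^THM .$$

Each $a\cdot J_ik$ changes sign when $a$ and $k$ are exchanged, so (2) holds. This solid is a small perturbation of $2|\varepsilon|^2$ and is therefore stable.

On the sphere, $I+HMM^T=(I-N)^{-1}(I+sT)$. Woodbury's identity, together with $Mn=0$, gives

$$Z(n)^{-1}=I-\tfrac12nn^T-2\sum_{i=0}^{r-2}(-s)^i\,M^TT^{i+1}\Sigma M .$$

Thus $Q^rZ^{-1}$ is polynomial. Modulo $Q$ it equals $-2(-s)^{r-2}M^TT^{r-1}\Sigma M$. At a null vector with $s\ne0$, the matrix $MM^T$ is invertible, so this expression is nonzero. By Lemma 1 the degree is exactly $2r$. ∎

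**Proof of Proposition 9.** Positivity on the sphere and compactness give $\sigma<1$. The error of a layer is the supremum over the sphere of the error in its symbol.

Let $z_0$ be a zero of $p$ with $0<|z_0|<1$. Since $A$ is injective, the restriction of $\Gamma$ to the corresponding circle has a pole at $z_0$. Its Fourier coefficients therefore satisfy $\limsup_j\|\Gamma_{-j}\|^{1/j}\ge|z_0|$. A layer of degree $L$ has no coefficient of index $-L/2-1$, so $E_L\ge\|\Gamma_{-L/2-1}\|$. This gives the lower bound.

For the upper bound, let $\sigma<t<1$. The zeros of $p$ are symmetric under $z\mapsto1/\bar z$. By compactness, $\Gamma$ is bounded on $t\le|z|\le1/t$, uniformly over great circles. Let $G_n(\cos\theta)$ be the average of $\Gamma$ over the points at angle $\theta$ from $n$. It is an average over great circles through $n$. So it is within $O(t^{\ell/2})$ of a polynomial in $\cos\theta$ of degree less than $\ell$.

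The degree-$\ell$ component of $\Gamma$ at $n$ is the integral of $G_n$ against the zonal kernel. That kernel annihilates such polynomials, and its size grows polynomially in $\ell$. Summing over $\ell>L$ gives $E_L\le L^{O(1)}t^{L/2}$. Let $t$ decrease to $\sigma$. ∎

**Proof of Theorem 10.** Implied constants depend on the compact set.

*Step 1: the rate in terms of the determinant.* Write $\det Z=\sum_{j=0}^3D_{2j}Q^{3-j}$, with $D_{2j}$ a harmonic form of degree $2j$. Here $D_0\asymp1$. We claim that

$$\sigma\asymp\max_{1\le j\le3}\|D_{2j}\|^{1/j}. \tag{7}$$

By the Fejér–Riesz theorem, on each great circle

$$p=\sum_{|j|\le3}p_jz^j=p_*\prod_{i=1}^3|1-\zeta_iz|^2,\qquad p_*\asymp1,\quad|\zeta_i|\le\sigma .$$

Hence $|p_j|\lesssim\sigma^{|j|}$. Conversely, suppose that $|p_j|\lesssim t^{|j|}$ with $t$ small. Then $p_0$ dominates the other terms on $Kt\le|z|\le1$ for a large constant $K$, so $\sigma\lesssim t$.

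The form $D_{2i}$ contributes only to the $p_j$ with $|j|\le i$. Its contribution to $p_i$ is its value at the null vector $(n-\sqrt{-1}\,n')/2$. A harmonic form is determined by its values on the null cone. By downward induction on $j$, for bounded $t$, the estimates $|p_j|\lesssim t^{|j|}$ on all circles are thus equivalent to the estimates $\|D_{2j}\|\lesssim t^j$. This proves (7).

*Step 2: the upper bound.* The harmonic decomposition of elasticity tensors reads

$$f=(a\times k)\cdot(\mu I+N)(a\times k)+(a\cdot k)\,\big(a\cdot(\nu I+B)k\big)+T(a,a,k,k).$$

Here $N$ and $B$ are traceless symmetric matrices, and $T$ is totally symmetric and traceless. We have $\alpha\asymp\|N\|+\|B\|+\|T\|$. The isotropic part of a stable solid is stable, so $\mu\asymp1$ and $\nu-\mu\asymp1$. Linearizing the determinant gives

$$\frac{\det Z(n)}{\nu\mu^2}=1+n\cdot\Big(\frac B\nu-\frac N\mu\Big)n+\Big(\frac1\nu-\frac1\mu\Big)T(n,n,n,n)+O(\alpha^2). \tag{8}$$

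Thus $D_2,D_4=O(\alpha)$ and $D_6=O(\alpha^2)$. By (7), $\sigma\lesssim\sqrt\alpha$.

*Step 3: the lower bound.* Suppose that $\sigma/\alpha\to0$ along a sequence. By (7), every limit point satisfies (1), so it is isotropic by Corollary 4. Hence $\alpha\to0$. Now (7) and (8) give $T=O(\alpha^2)$ and $B=(\nu/\mu)N+o(\alpha)$. In particular $\|N\|\asymp\alpha$.

Let $x,y$ be unit eigenvectors of $N$ for its largest and smallest eigenvalues $N_1$ and $N_3$. Put

$$k=x+isy,\qquad s^2=\frac{\mu+N_3}{\mu+N_1},\qquad \tau=x\times y .$$

Then $Q(k)=1-s^2\asymp\alpha$, so

$$|\det Z(k)|=\big|D_0Q(k)^3+O(\sigma\alpha^2)\big|\asymp\alpha^3. \tag{9}$$

We compute the same determinant in the uniformly nondegenerate basis $(k,\tau,\bar k)$. We have $\tau\cdot k=0$ and $\tau\times k=y-isx$, and $\bar k\times k$ is parallel to $\tau$. The choice of $s$ makes $(\tau\times k)\cdot(\mu I+N)(\tau\times k)=0$. The entries of the bilinear form $Z(k)$ in this basis therefore have the orders

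$$\begin{pmatrix}O(\alpha^2)&O(\alpha^2)&O(\alpha)\\O(\alpha^2)&O(\alpha^2)&O(\alpha)\\O(\alpha)&O(\alpha)&O(1)\end{pmatrix}.$$

So $\det Z(k)=O(\alpha^4)$, which contradicts (9).

*Step 4: sharpness.* If $B=0$ and $T=0$, then $\det Z(n)=\nu\,n\cdot\operatorname{adj}(\mu I+N)\,n$. Hence $D_4=D_6=0$ and $\sigma\asymp\alpha$. If $N=B=0$, as for a cubic crystal, then $\|D_4\|\asymp\alpha$ by (8), and $\sigma\asymp\sqrt\alpha$. ∎

### A.2 SUPPORTING RESULT

Let $d$ be odd, with $2^h<d<2^{h+1}$. Let $X\subset\mathbb P=\mathbb P^{d-1}_{\mathbb R}$ be the quadric $Q=0$, and let $U=\mathbb P\setminus X$. Let $F$ be the fraction field of $\mathbb R[k]/(Q)$, and write $W$ for the Witt group of symmetric bilinear forms. We use five published facts.

- **(a)** There is an exact sequence $W(\mathbb P)\to W(U)\xrightarrow{\partial}W(X)$, where $\partial$ is the second residue at the generic point of $X$ (Balmer, 2000; Gille, 2007). No twist is needed, because the normal bundle $\mathcal O(2)$ is a square.
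- **(b)** $W(\mathbb P)$ is generated by $\langle1\rangle$ (Arason, 1980).
- **(c)** $W(X)$ is cyclic, of order a power of two (Xie, 2019).
- **(d)** Let $\gamma$ be the tautological line bundle. The order of $\gamma-1$ in $KO(\mathbb{RP}^{d-1})$ is $2^\varphi$, where $\varphi$ counts the integers $0<j<d$ congruent to $0,1,2$ or $4$ modulo $8$ (Adams, 1962). In particular $\varphi\ge h+1$.
- **(e)** The field $F$ has level $2^h$. Thus $2^h\langle1\rangle$ is anisotropic over $F$, and $2^{h+1}\langle1\rangle$ is hyperbolic (Pfister, 1965).

**Proposition 11 (Residues on the null cone).** *Let $Z$ be a system of finite degree with $m$ unknowns in odd dimension $d\geq3$, diagonalized as in (5). Then, in $W(F)$,*

$$\langle\bar u_i:e_i\text{ even}\rangle=0,\qquad\langle\bar u_i:e_i\text{ odd}\rangle=m\langle1\rangle .$$

*Proof.* By (1), $Z$ is a nondegenerate symmetric form on the bundle $\mathcal O(-1)^m$ over $U$. Likewise $Q$ defines a form $\xi$ on $\mathcal O(-1)$. The residue $\partial\xi$ has odd rank, so it generates $W(X)$ by (c). By (a) and (b), there are integers $p,q$ with

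$$[Z]=p\langle1\rangle+q\,\xi\quad\text{in }W(U). \tag{10}$$

Restrict a form to $U(\mathbb R)=\mathbb{RP}^{d-1}$, and take the difference of its positive and negative subbundles. This defines a homomorphism $W(U)\to KO(\mathbb{RP}^{d-1})$. Both $Z$ and $\xi$ are positive definite there, so (10) gives $m\gamma=p+q\gamma$. Comparing ranks gives $p+q=m$, and then $p(\gamma-1)=0$. By (d), $2^{h+1}$ divides $p$.

Over $\mathbb R(k)$, equation (10) becomes $[Z]=p\langle1\rangle+q\langle Q\rangle$. The first and second residues of the left side at $Q$ are the two forms in the statement. Those of the right side are $p\langle1\rangle$ and $q\langle1\rangle$. By (e), these equal $0$ and $m\langle1\rangle$. ∎
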